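# The Limits of Operator Shifting for General Noisy Matrix Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system assembled from data has a noisy matrix. Operator shifting tries to improve its solution by subtracting a multiple of a shift matrix from the noisy inverse. Etter and Ying proved that the optimal multiple of the inverse itself is nonnegative when the noise is symmetric, the right-hand side is isotropic, and error is measured in the residual norm. We determine how far this theorem extends. A continuous shift has the same guarantee if and only if it comes from a monotone decreasing operator of the Gram matrix, up to a linear term that does not affect the sign. In dimension at least two, every continuous shift whose optimal factor is not identically zero loses the guarantee if noise symmetry is dropped, if the right-hand side is a single vector, or if the Frobenius norm replaces the residual norm. We then bound the possible gain. For symmetric, rotation invariant relative noise with known law and finite naive error, we find the exact minimax residual error over all estimators, for isotropic right-hand sides. If this noise has spectral norm at most $\epsilon\le 1/10$, no estimator can guarantee more than $4/3+O(\epsilon)$ times the error reduction of the scalar shift, in any dimension. The constant $4/3$ is sharp.

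**Key words.** Operator Shifting, Random Matrices, Monotone Operators, Minimax Estimation, QR Factorization.

**AMS subject classifications.** 65F99, 62C20, 47H05

## 1. Introduction

Many computations require the solution of a linear system $Ax=b$ whose matrix $A\in\mathbb R^{n\times n}$ has been measured or sampled. What is available is then a noisy matrix
$$\hat A=A+Z,$$
and the naive solution $\hat A^{-1}b$ can be poor even when $\hat A$ is unbiased. The law of $Z$ is often complicated, so it is useful to have corrections to $\hat A^{-1}$ that point the right way whatever that law may be. This paper asks which corrections have this property and how much they can achieve.

### 1.1. Operator Shifting

The operator shifting framework of Etter and Ying [4, 5] replaces $\hat A^{-1}$ by
$$\hat A^{-1}-\beta K(\hat A).$$
The function $K$ is the *shift*, and $\beta$ is the *shift factor*. We write $\beta^*$ for the factor that minimizes the expected error. If $\beta^*>0$, every sufficiently small positive factor improves on the naive inverse. The basic example is the *scalar shift* $K(\hat A)=\hat A^{-1}$.

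**Theorem 1.1** (Informal, Etter and Ying [5]). *Suppose that $Z$ and $-Z$ have the same law, that $\mathbb E[bb^T]=I$, and that error is measured in the residual norm. Then the scalar shift has $\beta^*\ge0$, with equality exactly when $ZA^{-1}$ is almost surely antisymmetric.*

A nonsingular second moment $R=\mathbb E[bb^T]$ is handled in [5] by the shift $\hat A^{-1}R^{-1}$. That paper also shows by example that the scalar shift needs each of the three hypotheses. The examples leave open whether another shift could do without them.

### 1.2. Novel Contributions and Paper Overview

We study three questions, the first of which is raised in [5].

1. For which shifts does the sign guarantee of Theorem 1.1 hold?
2. Can a better shift remove any of its hypotheses?
3. How much more error can an arbitrary estimator remove than the scalar shift does?

Section 3 answers question (1) for continuous shifts. When $R=I$, they are exactly the functions
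$$K(\hat A)=\big(\Phi(\hat A^T\hat A)+\Psi\big)\hat A^T,$$
where $\Phi$ is a decreasing operator with symmetric values and $\Psi$ is a constant antisymmetric matrix. This class contains the shift toward the Tikhonov solution. It also contains $n$ shifts, built from the QR factorization, whose sum is the scalar shift.

Section 4 answers question (2) negatively for all continuous shifts when $n\ge2$. For $n\ge3$, arbitrarily small noise without symmetry already defeats every nontrivial continuous shift in the above class.

Sections 5 and 6 answer question (3) for relative noise $\hat A=(I+Y)A$, where $Y$ has a known, symmetric, rotation invariant law. A combination of the QR shifts is exactly minimax. If $\|Y\|_2\le\epsilon\le1/10$, it gains at most $4/3+O(\epsilon)$ times as much as the scalar shift. Examples show that $4/3$ is sharp and that the restriction to small noise is needed.

## 2. Related Work

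Operator shifting was introduced for positive definite systems in [4], where a large family of shifts admits a sign guarantee. The closest work to ours is [5], from which we take the setting and the device of pairing $Z$ with $-Z$. Tang, Ying and Zhu [12] treat policy evaluation with multinomial noise and bound a second-order approximation to the optimal scalar factor. These papers analyze particular shifts. We know of no earlier classification of shifts, and no earlier lower bound for all estimators in the model of Section 5.

The residual loss also appears in the statistical *control problem*, studied for one equation with Gaussian noise by Zaman [14], Berger, Berliner and Zaman [1], and Berliner [2]. Montiel Olea, Plagborg-Møller and Wolf [10] recently considered several equations, one right-hand side, and additive Gaussian noise. Under mild conditions they show that the zero solution is the unique minimax rule.

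Ridge corrections have a long history. Hoerl and Kennard [6] proved that a small ridge always helps when the noise is in the right-hand side. Serdobolski [11] found the optimal spectral rule for a noisy matrix under Gaussian priors. Our sign guarantees use no prior and allow any symmetric noise law with the required moments.

The method of Section 5 is classical. James and Stein [7] used the triangular group to improve on scalar multiples of a sample covariance matrix. The passage from invariance to minimaxity is the Hunt–Stein principle [8]; see [13] for least favorable priors for scale matrices. Our contribution there is the solution for the nonsymmetric inverse, the sign of its coefficients, and the sharp comparison with the scalar shift.

## 3. Theoretical Guarantees

We write $\langle X,X'\rangle=\operatorname{tr}(X^TX')$, with norm $\|\cdot\|$, and $\|\cdot\|_2$ for the spectral norm. The letter $W$ always denotes an orthogonal matrix. By the singular value decomposition,
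$$\max_W\,\langle X,W\rangle\ge\|X\|. \tag{3.1}$$

As in [5], error is measured by $\|X\|_{B,R}^2=\operatorname{tr}(RX^TBX)$, where $B\succ0$ and $R=\mathbb E[bb^T]\succeq0$. Shifting changes the expected error by
$$-2\beta N(K)+\beta^2\,\mathbb E\|K(\hat A)\|_{B,R}^2,\qquad N(K):=\mathbb E\big\langle K(\hat A)R,\;B(\hat A^{-1}-A^{-1})\big\rangle .$$
Thus $\beta^*$ has the sign of $N(K)$. We set $\beta^*=0$ if the quadratic coefficient vanishes.

### 3.1. Conditions

A shift is a Borel function from the invertible matrices to $\mathbb R^{n\times n}$. A *model* consists of an invertible $A$ and an almost surely invertible $\hat A=A+Z$ with $\mathbb EZ=0$. We consider only models in which $\mathbb E\|\hat A^{-1}\|^2$ and $\mathbb E\|K(\hat A)\|^2$ are finite, and we call $Y=ZA^{-1}$ the *relative noise*. Unless stated otherwise, we impose the following conditions.

1. **Known Second Moment:** $R$ is fixed, and the shift may depend on it.
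2. **Noise Symmetry:** $Z$ and $-Z$ have the same law.
3. **Residual Norm:** $B=A^TA$.

A shift is **safe** if $N(K)\ge0$ in every model with symmetric noise. It is **neutral** if $N(K)=0$ in every model, symmetric or not. A neutral shift never reduces the error, whatever factor is used.

A map $\Phi$ from the positive definite cone to the symmetric matrices is **decreasing** if
$$\langle\Phi(P)-\Phi(P'),\,P-P'\rangle\le0\quad\text{for all }P,P'\succ0 .$$
It is *strictly decreasing* if equality forces $P=P'$. This says that $-\Phi$ is monotone in the sense of Minty [9]. It does not involve the Löwner order.

### 3.2. Main Theorem and Proof

**Theorem 3.1** (Main Theorem). *Let $n\ge1$ and $R\succeq0$. Suppose that*
$$K(U)R=\big(\Phi(U^TU)+\Psi\big)U^T\quad\text{for all invertible }U, \tag{3.2}$$
*where $\Phi$ is decreasing and $\Psi$ is a constant antisymmetric matrix. Then $K$ is safe in the residual norm. In every model with symmetric noise,*
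$$N(K)=-\tfrac18\,\mathbb E\langle\Phi(P_+)-\Phi(P_-),\,P_+-P_-\rangle,\qquad P_\pm=(A\pm Z)^T(A\pm Z). \tag{3.3}$$
*Conversely, every continuous safe shift has the form (3.2).*

*Proof.* For any shift, put $F(U)=K(U)RU^{-T}$. Since $A^TA(\hat A^{-1}-A^{-1})=-A^TZ\hat A^{-1}$, we have
$$N(K)=-\mathbb E\langle F(\hat A),\,A^TZ\rangle. \tag{3.4}$$
Assume (3.2). The constant $\Psi$ contributes nothing because $\mathbb EZ=0$. Averaging over $\pm Z$ gives
$$N(K)=-\tfrac12\,\mathbb E\langle\Phi(P_+)-\Phi(P_-),\,A^TZ\rangle.$$
The symmetric part of $A^TZ$ is $(P_+-P_-)/4$. This proves (3.3), and hence safety.

For the converse, let $K$ be continuous and safe. Let $\hat A$ take two values $U,V$ with equal probability. Then (3.4) gives
$$\big\langle F(U)-F(V),\;(U+V)^T(U-V)\big\rangle\le0. \tag{3.5}$$
This holds when $U$, $V$ and $U+V$ are invertible. By continuity it holds for all invertible $U,V$.

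*Step 1: $F(WU)=F(U)$ for every orthogonal $W$.* Let $J$ be symmetric and orthogonal, with spectral projectors $\Pi_\pm=(I\pm J)/2$. For any matrix $X$, take $V=(J+tX)U$. Since $\Pi_+\Pi_-=0$,
$$(U+V)^T(U-V)=2t\,U^T(X^T\Pi_--\Pi_+X)U+O(t^2).$$
Put $D=U(F(U)-F(JU))U^T$. Divide (3.5) by $|t|$ and let $t\to0$ from each side. We obtain
$$0=\langle D,\,X^T\Pi_--\Pi_+X\rangle=\langle\Pi_-D^T-\Pi_+D,\,X\rangle\quad\text{for all }X.$$
The matrices $\Pi_-D^T$ and $\Pi_+D$ are therefore equal. Their ranges are orthogonal, so
$$\Pi_+D=0,\qquad D\Pi_-=0. \tag{3.6}$$

For $J=-I$, this says that $F(-U)=F(U)$. Consequently, replacing a general $J$ by $-J$ leaves $D$ unchanged and exchanges $\Pi_+$ with $\Pi_-$. Then (3.6) also gives $\Pi_-D=0$, so $D=0$. Reflections generate the orthogonal group, which completes the step.

*Step 2: monotonicity.* By Step 1 and the polar decomposition,
$$F(U)=\Phi(U^TU)+\Psi(U^TU),$$
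with $\Phi$ symmetric, $\Psi$ antisymmetric, and both continuous. Write $\Delta\Phi=\Phi(P)-\Phi(P')$, and similarly for $\Psi$. With $U=P^{1/2}$ and $V=WP'^{1/2}$, inequality (3.5) reads
$$\langle\Delta\Phi,\,P-P'\rangle+2\langle P'^{1/2}\,\Delta\Psi\,P^{1/2},\,W^T\rangle\le0 .$$
Maximizing over $W$ and using (3.1), we get
$$2\,\|P'^{1/2}\,\Delta\Psi\,P^{1/2}\|\le-\langle\Delta\Phi,\,P-P'\rangle .$$
Hence $\Phi$ is decreasing. By continuity of $\Phi$, the right side is $o(\|P-P'\|)$ as $P'\to P$. So $\Psi$ has derivative zero at every point of the positive definite cone, and is constant. ∎

Since $P_+-P_-=2A^T(Y+Y^T)A$, the exceptional case of Theorem 1.1 is common to the whole class.

**Corollary 3.2.** *Let $K$ satisfy (3.2), and let the noise be symmetric. If $Y$ is almost surely antisymmetric, then $\beta^*=0$. Otherwise $\beta^*>0$, provided that $\Phi$ is strictly decreasing.*

### 3.3. Examples of Safe Shifts

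In this subsection $R=I$.

**Spectral shifts.** The shift $K(U)=f(U^TU)U^T$ is safe if and only if the scalar function $f$ is nonincreasing. Necessity follows from (3.5) with positive multiples of $I$. For sufficiency, let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be orthonormal eigenpairs of $P$ and $P'$. As in the usual proof of Klein's inequality,
$$\langle f(P)-f(P'),P-P'\rangle=\sum_{i,j}(f(\lambda_i)-f(\mu_j))(\lambda_i-\mu_j)(u_i^Tv_j)^2\le0 .$$
The choice $f(x)=1/x$ recovers Theorem 1.1. The choice $f(x)=1/x-1/(x+\lambda)$, with $\lambda>0$, shifts toward the Tikhonov solution. The choice $f(x)=x^{-1}\mathbf 1_{x<\tau}$ shifts toward the truncated singular value solution.

**QR shifts.** Factor $U=QT$, with $Q=(q_1,\dots,q_n)$ orthogonal and $T$ upper triangular with positive diagonal. Define
$$K_k(U)=U^{-1}q_kq_k^T,\qquad\text{so that}\qquad \sum_{k=1}^nK_k(U)=U^{-1}.$$

**Corollary 3.3.** *Each $K_k$ is safe.*

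*Proof.* Put $t_k=T^{-1}e_k$, which is a function of $P=U^TU=T^TT$. Then $K_k(U)=\Phi_k(P)U^T$ with $\Phi_k=t_kt_k^T$. The matrix $G_k=\sum_{j\le k}t_jt_j^T$ is the inverse of the leading $k\times k$ block of $P$, padded with zeros. Its derivative in a symmetric direction $S$ is $-G_kSG_k$. Since $\Phi_k=G_k-G_{k-1}$, with $G_0=0$,
$$-\langle \Phi_k'(P)[S],S\rangle=\operatorname{tr}\big[(G_kS)^2-(G_{k-1}S)^2\big]=t_k^TS(G_k+G_{k-1})St_k\ge0. \tag{3.7}$$
Integrating along segments shows that $\Phi_k$ is decreasing. ∎

The inequality in Theorem 1.1 is thus a sum of $n$ separate inequalities.

## 4. The Necessity of Conditions for All Continuous Shifts

We now revisit the three hypotheses in the order of [5, Section 4], allowing an arbitrary continuous shift.

### 4.1. The Necessity of a Known, Nonsingular Second Moment

**Theorem 4.1.** *Let $n\ge2$, let $K$ be continuous, and use the residual norm.*

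*(a) If $K$ is safe for a singular $R$, then $KR=0$.*

*(b) If $K$ is safe for two positive definite matrices $R_1,R_2$ that are not proportional, then $K=0$.*

*Proof.* By Theorem 3.1, safety for $R$ implies
$$K(WU)R=K(U)RW^T. \tag{4.1}$$
For (a), choose $w\ne0$ with $Rw=0$. Then $K(U)RW^Tw=0$ for every $W$, and the vectors $W^Tw$ span $\mathbb R^n$.

For (b), put $C=R_1^{-1}R_2$. Applying (4.1) to both matrices gives $K(U)R_1W^TC=K(U)R_1CW^T$. If $K(U)R_1$ has a nonzero row $w^T$, then
$$C^TWw=WC^Tw\quad\text{for all }W.$$
The matrices $W$ that fix $w$ show that $C^Tw=cw$ for some scalar $c$. General $W$ then give $C=cI$, a contradiction. ∎

Any continuous correction $k(\hat A)$ to the solution for a fixed $b\neq0$ arises from the shift $k(\hat A)b^T/\|b\|^2$. By part (a) with $R=bb^T$, no nonzero correction of this kind is safe, even though it may use $b$.

### 4.2. The Necessity of Noise Symmetry, Even for Small Noise

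It is shown in [5, Section 5] that the scalar shift does not need symmetry if terms of third order in the noise are discarded. For $n\ge3$, no nontrivial continuous safe shift turns this into an exact guarantee.

**Theorem 4.2.** *In the residual norm, let $K$ be continuous, safe, and not neutral.*

*(a) There is a model with two-point, mean-zero noise in which $\beta^*<0$.*

*(b) If $n\ge3$, then for every $\epsilon>0$ there is such a model with $\|Y\|_2\le\epsilon$.*

*Proof.* Suppose there is no such model, taking $\epsilon=\infty$ in part (a). We show that $F$ is constant. By (3.4), this makes $K$ neutral.

Let $A,U$ be invertible with $\|UA^{-1}-I\|_2\le\epsilon$. Let $\hat A$ equal $U$ with small probability $p$, and $A-\frac p{1-p}(U-A)$ otherwise. Dividing (3.4) by $p$ and letting $p\to0$ gives
$$\langle F(U)-F(A),\,A^T(U-A)\rangle\le0. \tag{4.2}$$

(a) Put $D=F(tI)-F(A)$ with $t>\|A\|$. Apply (4.2) to $U=tW$, recalling that $F(tW)=F(tI)$. Maximizing over $W$ gives
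$$t\|AD\|\le\langle AD,A\rangle\le\|AD\|\,\|A\|.$$
So $F(A)=F(tI)$ for all large $t$, and $F$ is constant.

(b) Let $U=(I+X)A$ with $X$ small. The matrix $D=A(F(U)-F(A))A^T$ is symmetric by Theorem 3.1. Let $\Pi$ be any orthogonal projector of rank two. Let $W$ rotate its range through the angle $\theta=\min(\epsilon,1)/2$ and fix its kernel.

For small $X$, uniformly in $\Pi$, we may apply (4.2) to the pairs $(A,WU)$ and $(U,WA)$. This gives
$$\langle D,\,W(I+X)-I\rangle\le0\le\langle D,\,(I+X)^T(W-I-X)\rangle .$$
Both inner products equal $\langle D,W-I\rangle+O(\|D\|\|X\|)$. The symmetric part of $W-I$ is $-(1-\cos\theta)\Pi$. Hence
$$(1-\cos\theta)\max_\Pi|\langle D,\Pi\rangle|=O(\|D\|\|X\|).$$
For $n\ge3$ the maximum is a norm on symmetric matrices: if it vanishes, every two eigenvalues of $D$ sum to zero, so $D=0$. By equivalence of norms, $D=0$ for all sufficiently small $X$. Thus $\Phi$ is locally constant on the connected positive definite cone, and $F$ is constant. ∎

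### 4.3. The Necessity of the Residual Norm

**Theorem 4.3.** *Let $n\ge2$, and let $B,R\succ0$ be fixed independently of $A$. Every continuous shift that is safe in the norm $\|\cdot\|_{B,R}$ is linear and neutral. In particular, this holds for the Frobenius norm.*

*Proof.* Put $H(U)=(BK(U)R)^T$ and $\varphi(U)=\operatorname{tr}[H(U)U^{-1}]$. Then
$$N(K)=\mathbb E\varphi(\hat A)-\mathbb E\operatorname{tr}[H(\hat A)A^{-1}].$$
It suffices to show that $H$ is linear and $\varphi$ is constant. Symmetric two-point models give
$$\varphi(U)+\varphi(V)\ge2\operatorname{tr}\big[(H(U)+H(V))(U+V)^{-1}\big] \tag{4.3}$$
whenever $U$, $V$ and $U+V$ are invertible.

For invertible $G$, the function $H_G(U)=G^{-1}H(GU)$ also satisfies (4.3). Average $H_G$ against smooth, compactly supported probability densities concentrating at $G=I$. This produces smooth solutions of (4.3) that converge pointwise to $H$. The desired conclusion survives pointwise limits, so we may assume that $H$ is smooth.

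*Step 1: the poles must cancel.* Let $U,V$ be invertible, and let $u,v$ be unit vectors with $(U+V)u=0$ and $v^T(U+V)=0$. We claim that
$$v^T(H(U)+H(V))u=0. \tag{4.4}$$
By perturbing $V$ within these constraints, we may assume that $U+V$ has rank $n-1$. Then
$$(U+V+tvu^T)^{-1}=(U+V)^{\dagger}+t^{-1}uv^T,$$
where $\dagger$ denotes the pseudoinverse. Replace $V$ by $V+tvu^T$ in (4.3). The left side stays bounded as $t\to0$ from either side, which forces (4.4).

Taking $V=-U$ shows that $H$ is odd. Let $L$ be the derivative of $H$ at $I$. Applying (4.4) to $U=I+tX$ and $V=-I$ gives
$$v^TL(X)u=0\quad\text{whenever }Xu=0\text{ and }v^TX=0. \tag{4.5}$$

*Step 2: $H$ is homogeneous.* Expand (4.3) to second order at $U=I+tX$, $V=I-tX$. This shows that the quadratic form
$$q(X)=\operatorname{tr}[H(I)X^2]-\operatorname{tr}[L(X)X]$$
is nonnegative. If $v^Tu=0$, then $q(uv^T)=0$ by (4.5). The zeros of a nonnegative quadratic form are a subspace, and these matrices $uv^T$ span the traceless matrices. Therefore $q(X)=c(\operatorname{tr}X)^2$ for some $c\ge0$.

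If instead $v^Tu=1$, then (4.5) applies to $I-uv^T$. It gives
$$c=q(uv^T)=v^T\big(H(I)-L(I)\big)u .$$
As this holds for all such $u,v$, we have $H(I)-L(I)=cI$. It follows that
$$cn^2=q(I)=\operatorname{tr}[H(I)-L(I)]=cn.$$
Since $n\ge2$, we conclude that $c=0$ and $L(I)=H(I)$.

Applying this to $H_G$ gives Euler's identity $H'(G)[G]=H(G)$ at every invertible $G$. Together with oddness, it yields $H(tU)=tH(U)$ for all $t\ne0$.

*Step 3: $H$ is linear.* Replace $V$ by $tV$ in (4.3). For small $t\neq0$,
$$\varphi(U)+\varphi(V)\ge2\operatorname{tr}\big[(H(U)+tH(V))(U+tV)^{-1}\big].$$
Letting $t\to0$ gives $\varphi(V)\ge\varphi(U)$ for all $U,V$, so $\varphi$ is constant. The right side therefore has a local maximum at $t=0$. Its derivative vanishes there, so
$$\operatorname{tr}[H(V)U^{-1}]=\operatorname{tr}[H(U)U^{-1}VU^{-1}].$$
The right side is linear in $V$, and the matrices $U^{-1}$ span $\mathbb R^{n\times n}$. Hence $H$ is linear. ∎

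Applying the theorem to $K$ and $-K$ shows that, in the Frobenius norm with $n\ge2$, the optimal factor of every continuous, non-neutral shift takes both signs under symmetric noise.

## 5. A Lower Bound for All Estimators

We turn from the sign of the shift factor to the size of the gain. From now on we use the residual norm with $R=I$, and we consider the models
$$\hat A=MA,\qquad M=I+Y.$$
The invertible matrix $A$ is unknown. The law of $Y$ is known, symmetric and mean-zero, and $\mathbb E\|M^{-1}\|^2<\infty$. This setting favors the scalar shift, because $\beta^*$ does not depend on $A$ and can be computed exactly.

An *estimator* is any Borel matrix function $\delta(\hat A)$. Its error is
$$\mathcal E(\delta,A)=\mathbb E\|A\,\delta(\hat A)-I\|^2 .$$
The naive error is $\mathcal E_0=\mathbb E\|M^{-1}-I\|^2$. Let $q_1,\dots,q_n$ be the columns of the orthogonal factor of $M$, and define
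$$m_k=\mathbb E\|M^{-1}q_k\|^2,\qquad g_k=\mathbb E\langle M^{-1}q_k,\;M^{-1}q_k-q_k\rangle .$$
Here $g_k$ is $N(K_k)$ at $A=I$, so $g_k\ge0$ by Corollary 3.3. The optimal scalar shift reduces the error by
$$\Delta_{\rm sc}=\frac{(\sum_kg_k)^2}{\sum_km_k}.$$
The largest reduction that any estimator can guarantee is
$$\Delta_{\rm opt}=\mathcal E_0-\inf_\delta\sup_A\mathcal E(\delta,A).$$
We call the noise *rotation invariant* if $WYW^T$ has the law of $Y$ for every orthogonal $W$.

**Theorem 5.1.** *In the setting above, suppose that $Y$ is rotation invariant. Then*
$$\Delta_{\rm opt}=\sum_{k=1}^n\frac{g_k^2}{m_k}.$$
*The minimax error is attained, at every $A$, by*
$$\delta^*(\hat A)=\hat A^{-1}-\sum_{k=1}^n\beta_kK_k(\hat A),\qquad\beta_k=g_k/m_k\ge0 .$$

The proof uses one standard fact. The group $\mathcal T$ of upper triangular matrices with positive diagonal is solvable, hence amenable. Let $\lambda$ be its left Haar measure. The Følner condition [3] states that for every compact $\Gamma\subset\mathcal T$ containing $I$ and every $\eta>0$, there is a compact $\Omega\subset\mathcal T$ with
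$$0<\lambda(\Omega),\qquad\lambda(\Gamma^{-1}\Omega)\le(1+\eta)\lambda(\Omega). \tag{5.1}$$

*Proof.* Take QR factorizations $A=W_0T_0$ and $W_0^TMW_0=QT$. By rotation invariance, $(Q,T)$ has the law of the QR factors of $M$, whatever $A$ is. The observed matrix has QR factors $W_1=W_0Q$ and $T_1=TT_0$. For any estimator,
$$A\,\delta(\hat A)-I=W_0\big(T^{-1}C_\delta-Q\big)W_1^T,\qquad C_\delta(W_1,T_1):=T_1\,\delta(W_1T_1)\,W_1. \tag{5.2}$$

For a constant matrix $C$, put $\rho(C)=\mathbb E\|T^{-1}C-Q\|^2$. This is a strictly convex quadratic function. Conjugating $M$ by a diagonal sign matrix conjugates both of its QR factors, so $\rho$ is invariant under such conjugations. Its unique minimizer is therefore diagonal.

For $C=\operatorname{diag}(1-\beta_k)$, we have
$$\rho(C)=\mathcal E_0+\sum_k(\beta_k^2m_k-2\beta_kg_k).$$
Thus $\min\rho=\mathcal E_0-\sum_kg_k^2/m_k$. The function $C_{\delta^*}$ is constant and equal to the minimizer, so $\mathcal E(\delta^*,A)=\min\rho$ for every $A$.

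For the lower bound, choose $\Gamma,\eta,\Omega$ as in (5.1). Draw $W_0$ from Haar measure on the orthogonal group. Independently, draw $T_0$ from $\lambda$ restricted to $\Gamma^{-1}\Omega$ and normalized. Given $(Q,T)$, the factor $W_1$ is Haar distributed, and $T_1$ is independent of it and uniform on $T\Gamma^{-1}\Omega$. This set contains $\Omega$ whenever $T\in\Gamma$. Keeping only the event $\{T\in\Gamma,\ T_1\in\Omega\}$ in (5.2) gives
$$
\begin{aligned}
\sup_A\mathcal E(\delta,A)&\ge\frac1{\lambda(\Gamma^{-1}\Omega)}\int_\Omega\!\int\mathbb E\big[\mathbf 1_{T\in\Gamma}\|T^{-1}C_\delta(W_1,T_1)-Q\|^2\big]\,dW_1\,d\lambda(T_1)\\
&\ge\frac1{1+\eta}\,\inf_C\,\mathbb E\big[\mathbf 1_{T\in\Gamma}\|T^{-1}C-Q\|^2\big],
\end{aligned}
$$
where the expectations are over $(Q,T)$. Let $\eta\to0$, and then let $\Gamma$ increase to $\mathcal T$. The coefficients of the last quadratic converge to those of the strictly convex quadratic $\rho$. Its infimum therefore converges to $\min\rho$. ∎

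Once the $\beta_k$ are known, the minimax solution costs only $n$ more multiplications than a QR solve, since
$$\delta^*(\hat A)b=T_1^{-1}\operatorname{diag}(1-\beta_k)\,W_1^Tb.$$

If the rotation invariant noise $Y$ is antisymmetric, every $g_k$ vanishes by Corollary 3.2. The naive inverse is then minimax. In this setting, the exceptional case of Theorem 1.1 limits every estimator.

## 6. The Small Noise Regime Allows a Factor of 4/3

In this section all constants implied by $O(\cdot)$ are absolute. They depend on neither the dimension nor the noise law.

**Theorem 6.1.** *Let $Y$ have a symmetric, rotation invariant law with $\|Y\|_2\le\epsilon\le1/10$. Then*
$$\Delta_{\rm opt}\le\big(\tfrac43+O(\epsilon)\big)\Delta_{\rm sc}.$$
*If $Y=\epsilon W$ with $W$ Haar orthogonal, then*
$$\frac{\Delta_{\rm opt}}{\Delta_{\rm sc}}=(1+O(\epsilon))\Big(1+\frac{n-1}{3(n+1)}\Big),$$
*so the constant $4/3$ cannot be lowered.*

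*Proof.* For $n=1$ the two gains coincide, so let $n\ge2$. Put $S=(Y+Y^T)/2$, $\alpha=\mathbb ES_{11}^2$ and $s=\mathbb ES_{12}^2$. We first prove that
$$g_k=2(1+O(\epsilon))\,\gamma_k,\qquad\gamma_k:=\alpha+2(k-1)s. \tag{6.1}$$
The error must be multiplicative, since $S$ can be much smaller than $Y$.

Let $P_\tau=I+Y^TY+2\tau S$ for $|\tau|\le1$. By (3.3) and (3.7),
$$g_k=\int_{-1}^1\mathbb E\big[t_k^TS(G_k+G_{k-1})St_k\big]\,d\tau, \tag{6.2}$$
where $t_k$ and $G_k$ are evaluated at $P_\tau$. Let $I_k$ project onto the first $k$ coordinates, and put $D_k=(I_k+I_{k-1})^{1/2}$. Since $\|P_\tau-I\|_2\le3\epsilon$,
$$(1+3\epsilon)^{-1}I_k\preceq G_k\preceq(1-3\epsilon)^{-1}I_k .$$
Also $t_k=G_ke_k/\sqrt{e_k^TG_ke_k}$. The expectation in (6.2) is therefore $(1+O(\epsilon))\,\mathbb E\|D_kSG_ke_k\|^2$.

If $G_k$ is replaced by $I_k$, the last expectation becomes $\mathbb E\|D_kSe_k\|^2=\gamma_k$. To control the difference, use $I_k\preceq D_k^2\preceq2I_k$ and invariance under permutations of the first $k$ coordinates:
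$$
\begin{aligned}
\mathbb E\|D_kS(G_k-I_k)e_k\|^2&\le\frac2k\,\mathbb E\|I_kS(G_k-I_k)\|^2\\
&\le\frac{O(\epsilon^2)}k\,\mathbb E\|I_kSI_k\|^2\le O(\epsilon^2)\,\gamma_k .
\end{aligned}
$$
The triangle inequality in $L^2$ now gives (6.1).

We also have $m_k=1+O(\epsilon)$. The numbers $\gamma_1,\dots,\gamma_n$ have mean $\alpha+(n-1)s$ and variance $(n^2-1)s^2/3$. If the mean is zero, both gains vanish. Otherwise Theorem 5.1 gives
$$\frac{\Delta_{\rm opt}}{\Delta_{\rm sc}}=(1+O(\epsilon))\Big(1+\frac{(n^2-1)s^2}{3(\alpha+(n-1)s)^2}\Big). \tag{6.3}$$
Rotating the first two coordinates by $\pi/4$ shows that $s=\mathbb E(S_{11}-S_{22})^2/4\le\alpha$. The last factor in (6.3) is thus less than $4/3$.

For $Y=\epsilon W$, we have $\alpha=\epsilon^2/n$ and $s=\epsilon^2/(2n)$. Substituting into (6.3) proves the second claim. ∎

In this example $\beta_k=(1+O(\epsilon))\,2\epsilon^2k/n$. For large $n$, the minimax factors rise linearly from about zero to about twice the scalar factor.

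Rotation invariance can be dropped if the estimator is not told the orientation of the noise.

**Corollary 6.2.** *Let $Y$ have any symmetric law with $\|Y\|_2\le\epsilon\le1/10$. Every estimator satisfies*
$$\sup_{A,W}\ \mathbb E\big\|A\,\delta\big((I+WYW^T)A\big)-I\big\|^2\ \ge\ \mathcal E_0-\big(\tfrac43+O(\epsilon)\big)\Delta_{\rm sc}.$$

*Proof.* The supremum over $W$ is at least the Haar average. Averaging makes the noise rotation invariant. It preserves $\mathcal E_0$ and $\Delta_{\rm sc}$, which depend only on $\mathbb E\operatorname{tr}M^{-1}$ and $\mathbb E\|M^{-1}\|^2$. Now apply Theorem 6.1. ∎

### 6.1. A Counter-Example for Large Noise

Let $u$ be uniform on the unit sphere. Let $Y=\pm(1-\eta)uu^T$, each sign with probability $\eta^2$, and let $Y=0$ otherwise. This law is symmetric and rotation invariant. We let $\eta\to0$.

When the sign is negative, $\eta M^{-1}\to uu^T$ and $\|\eta M^{-1}\|_2\le1$. The first $n-1$ columns of $M$ converge almost surely to a basis of $u^\perp$. Hence $(u^Tq_k)^2$ tends to $0$ for $k<n$ and to $1$ for $k=n$. The positive sign contributes nothing in the limit. By dominated convergence,
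$$(m_k,g_k)\to(1,0)\quad(k<n),\qquad(m_n,g_n)\to(2,1).$$
It follows that
$$\mathcal E_0\to1,\qquad\Delta_{\rm sc}\to\frac1{n+1},\qquad\Delta_{\rm opt}\to\frac12 .$$
In the limit, the scalar shift removes a fraction $1/(n+1)$ of the error, while the QR shifts remove half. No dimension-free version of Theorem 6.1 holds under the weaker assumption $\|Y\|_2<1$.

## 7. Conclusion

The sign guarantee of [5] extends to every decreasing operator of the Gram matrix. Among continuous shifts it extends no further, apart from a neutral term. In dimension at least two, no nontrivial continuous shift keeps the guarantee for a single right-hand side, for general mean-zero noise, or in the Frobenius norm. For symmetric, rotation invariant relative noise of known law, shifting along a safe direction is minimax among all estimators. When that noise is small, the scalar shift already obtains at least $3/4-O(\epsilon)$ of the possible gain.

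Two restrictions remain. The classification and the impossibility results assume continuity of the shift. The exact lower bound concerns relative noise; for other noise models the optimal factors generally depend on $A$, and we have not analyzed the cost of estimating them.
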